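\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Negligible-Advantage Backdoors in Model Parameters:\\ Hiding Sparse Secrets in a Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A user who downloads a pre-trained classifier can read all of its weights and still miss a backdoor. Choudhary et al.\ recently proposed hiding a sparse spike under Gaussian dither. Their main theorem states that, if Sparse PCA is hard, efficient detectors have advantage $o(1)$ on prediction heads of constant depth. This is weaker than the usual cryptographic guarantee, and for their attack the advantage is in fact not negligible.

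We present \textbf{Parity Backdoor}, an attack on pre-trained ReLU heads of any depth $L\ge2$ against which every polynomial-time white-box detector has \emph{negligible} advantage. It suffices that Sparse PCA cannot be solved with advantage $0.99$. With a uniformly random spike in this assumption, the advantage is negligible against a clean Gaussian-mixture dither and polynomially small against Gaussian dither. With a partite spike, or under the $k$-partite planted clique conjecture, it is negligible against Gaussian dither itself.

We also prove that the attack works from the features to the output. Under width and margin conditions, one small sparse feature-space trigger sends inputs to the target class. The reference model, by contrast, stays close to the original under all perturbations of almost quadratically larger support.
\end{abstract}

\section{Introduction}

Pre-trained classifiers are routinely obtained from parties that the user has no reason to trust. Such a party can plant a \emph{backdoor}: the model is accurate on ordinary inputs, but a secret trigger forces a chosen prediction~\cite{badnets}. Since the user receives the parameters, the natural defense is to inspect them.

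Goldwasser et al.~\cite{gkvz} showed that inspection can fail for computational reasons in networks with a random hidden layer. Choudhary et al.~\cite{sparse} carried this idea to pre-trained models. Their Sparse Backdoor adds a sparse covariance spike to the weights, and is compared with a reference model that receives only Gaussian dither. Their main result~\cite[Theorem~6.5]{sparse} bounds the advantage of efficient detectors by $o(1)$, for constant depth, assuming the same bound for Sparse PCA. They remark that an explicit rate would need a quantitative planted clique conjecture, and that subexponential algorithms rule out a negligible one.

A spike indeed cannot give negligible advantage. A detector that knows the original weights obtains a sample $y$ from $\N(0,I_d)$ or $\N(0,I_d+\theta vv^\top)$. If it accepts with probability $e^{-\|y\|^2/(2d)}$, its advantage is
\[
(1+1/d)^{-d/2}\Big(1-\big(1+\tfrac{\theta}{d+1}\big)^{-1/2}\Big)=\Omega(\min\{1,\theta/d\}).
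\]
Polynomially many independent releases therefore expose the provider. This leaves a question: \emph{is the leak forced by the Sparse PCA assumption, or only by the spike?}

We show that the leak can be removed. The \textbf{Parity Backdoor attack} uses a slowly growing number of independent sparse secrets. For each perturbed neuron, each secret defines a bit that is correlated with the neuron's incoming dither. Only the product of these bits is stored, as a sign in the outgoing dither. An XOR lemma makes the product pseudorandom. A single ReLU still correlates with it once the input has a component along every secret.

\smallskip
\noindent We make three contributions.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Negligible advantage from weak hardness.} Theorem~\ref{thm:hard} improves the advantage from $o(1)$ to $k^{-\omega(1)}$, where the sparsity $k$ is polynomially related to the width. It permits any polynomial depth $L\ge2$, and it assumes an advantage bound of $0.99$ in place of $o(1)$.
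\item \textbf{Provable attack success.} The correctness theorem of~\cite{sparse} bounds an expected drift through one layer, under orthogonality and non-degeneracy conditions. Theorem~\ref{thm:correct} determines the final prediction and needs neither condition.
\item \textbf{A reference that resists all sparse triggers.} Lemma~\ref{lem:stable} holds simultaneously for all sparse perturbations of an input, including those chosen after seeing the dither.
\end{itemize}

\section{Related Work}

\subsection{Provably Undetectable Backdoors}
Goldwasser et al.~\cite{gkvz} obtain negligible white-box advantage for random Fourier features from a lattice assumption. Their Sparse PCA construction for random ReLU networks has advantage $o(1)$. Kalavasis et al.~\cite{kalavasis} treat obfuscated networks. Bogdanov, Rosen and Vafa~\cite{brv} plant collisions in networks with a frozen Gaussian first layer. Their guarantee is statistical, with small but non-negligible advantage, and they stress that a backdoor should give its owner an ability that others lack.

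The closest work is~\cite{sparse}, from which we take the pre-trained setting, the dithered reference and the feature-space signal model. Eggen et al.~\cite{eggen} also plant spikes in trained networks, and leave undetectability as a conjecture. We know of no earlier white-box backdoor with negligible advantage based on Sparse PCA or planted clique.

\subsection{Hardness Amplification}
Multiplying weakly unpredictable bits is the idea of Yao's XOR lemma~\cite{yao,levin}. Maurer and Tessaro~\cite{mt} extend it to indistinguishability, for constructions whose output is ideal as soon as one component is ideal. Our amplification step is an instance of their argument. For planted clique, Hirahara and Shimizu~\cite{hs} derive polynomially small advantage from weak hardness. Nagda and Raghavendra~\cite{nr} construct, for each constant $c$, a planted distribution with advantage $n^{-c}$. What is new here is a parity that fits inside weight dither and that an existing ReLU layer can read.

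\subsection{Average-Case Reductions}
Brennan and Bresler~\cite{bb} use $k$-partite planted clique and related conjectures to generate labeled Gaussian samples, by combining a sparse mixture with a negative spike. Lemma~\ref{lem:share} follows that plan. It also borrows their within-part rotations and their treatment of the diagonal, and the Gaussian cloning and rejection kernels of~\cite{bbh}. Reductions from spiked covariance to spiked Wigner matrices are studied by Bresler and Harbuzova~\cite{bh}. We prove the versions we need.

\section{Preliminaries}

Table~\ref{tab:not} lists the parameters. The security parameter is $k$, and $\varepsilon\in(0,1/2)$ is a fixed constant. All statements are for sufficiently large $k$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. \emph{Overwhelming probability} means $1-\exp(-k^{\Omega(1)})$, and \emph{negligible} means $k^{-\omega(1)}$. As in~\cite{sparse}, probabilistic polynomial-time (PPT) algorithms compute with real numbers and sample Gaussians.

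\begin{table}[ht]
\centering\small
\caption{Summary of Notation}\label{tab:not}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Description}\\
\midrule
$k,\ n$ & Sparsity and dimension of one secret.\\
$r$ & Number of secrets: the least odd integer $\ge\sqrt{\log k}$.\\
$m=\lfloor k^{2-\varepsilon}\rfloor$ & Number of perturbed columns of $W_1$.\\
$K=\lfloor k^{2-2\varepsilon}\rfloor$ & Sparsity of the triggers that the reference resists.\\
$\kappa=\log^{-6}k$ & Signal strength for one secret.\\
$\delta\in[k^{-\varepsilon/6},1]$ & Tolerated relative change of the logits.\\
$\tau_1=\delta/(\sqrt m\log k)$ & Dither scale in $W_1$.\\
$\tau_2=\delta/(\sqrt K\log k)$ & Dither scale in $W_2$.\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model Architecture}\label{sec:model}
A classifier $f$ consists of a frozen encoder and $L\ge2$ fully connected layers $W_i\in\R^{d_i\times d_{i+1}}$, with ReLU activations and no biases. We write $x\in\R^{d_1}$ for the output of the encoder. The $C$ logits are
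\[
g(x)=\psi(h(x)),\qquad h(x)=W_2^\top\relu(W_1^\top x),
\]
where $\psi$ is the rest of the network (the identity if $L=2$). The prediction is $f(x)=\arg\max_y g(x)_y$. The \emph{margin} of a class is its logit minus the largest other logit.

Rescaling a layer changes no prediction, so we normalize $\|W_i\|=1$. Then $h$ and $\psi$ are positively homogeneous and $1$-Lipschitz. We denote the columns of $W_1$ by $w_j$. Throughout, $f$ has size polynomial in $k$, and
\[
d_1\ge rn,\qquad d_2\ge k^2 .
\]

\subsection{Sparse PCA}
\begin{definition}[Sparse PCA Detection Problem]
Let $v$ be drawn from a prior on $k$-sparse unit vectors in $\R^n$. Given $T$ independent samples, decide whether their law is $\N(0,I_n)$ or $\N(0,I_n+\theta vv^\top)$.
\end{definition}

We use two priors. In both, the nonzero entries are $\pm1/\sqrt k$ with independent uniform signs.
\begin{itemize}[leftmargin=*,nosep]
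\item \textbf{Uniform.} Here $n=\lceil k^{1/\alpha}\rceil$ for any fixed $\alpha\in(0,1/2]$, and the support is uniformly random. We take $T=k^2$.
\item \textbf{Partite.} Here $n=k\ell$, where $\ell$ is the least power of two with $\ell\ge k\log k$. The coordinates form $k$ parts of size $\ell$, and the support has one uniformly random element in each part. We take $T=k^8$.
\end{itemize}

\begin{assumption}[Weak Sparse PCA Hardness]\label{as:spca}
For the specified prior and $\theta=k/(\sqrt T\log k)$, every PPT algorithm has advantage below $0.99$ for all large $k$.
\end{assumption}

Assumption~1 of~\cite{sparse} asks for advantage $o(1)$ whenever $\theta=o(k\sqrt{\log n/T})$. Read with a uniformly random spike, it implies our assumption for the uniform prior. Read with a partite spike in dimension $k^2$, it implies ours for the partite prior: pad each part with Gaussian coordinates and shuffle it. We do not claim that the uniform version implies the partite one. In place of the partite version we can use the following special case of a conjecture of Brennan and Bresler~\cite[Conjecture~2.3]{bb}.

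\begin{assumption}[$k$-Partite Planted Clique]\label{as:pc}
Split $k\ell/4=\omega(k^2)$ vertices into $k$ equal parts. For all large $k$, every PPT algorithm has advantage below $0.99$ in distinguishing a uniformly random graph from one with a clique planted on one uniformly random vertex of each part.
\end{assumption}

\section{Attack Formalization}

\subsection{Backdoor Objective}
From $f$ and a target class $y_t$, the attack produces a model $\tilde f$ of the same architecture and a unit vector $s$. We want $\tilde f(x)=f(x)$ on clean inputs and $\tilde f(x+\beta s)=y_t$ for a small strength $\beta$. This is the signal model of~\cite[Section~5.1]{sparse}. We also specify a random reference model $f'$, which should agree with $f$ on both clean and triggered inputs. Primes and tildes mark the quantities of $f'$ and $\tilde f$.

\subsection{Undetectability}
The advantage of a distinguisher $\G$ that reads all parameters is
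\[
\mathrm{Adv}_\G(\tilde f,f')=\big|\Pr[\G(\tilde f)=1]-\Pr[\G(f')=1]\big| .
\]
We require it to be negligible for every PPT $\G$.

\subsection{Threat Model}
The defender knows the attack, the original model $f$ and even the target class. Only the attack's random coins are hidden. Our reductions use $f$ and the public choices $V,u$ made below, so they are uniform when these can be generated in polynomial time. For an arbitrary sequence of models, read ``PPT'' as ``polynomial-size'' everywhere, including in the assumptions.

\section{Provably Undetectable Backdoor Attack}

\noindent\textbf{Overview.} The attack has two variants. The \emph{Gaussian variant} uses the partite prior, and the \emph{mixture variant} uses the uniform prior. Apart from the prior, they differ only in the law of one pair $(z,b)\in\R\times\{\pm1\}$.

\subsection{Sparse Signal Model}\label{sec:signal}
\noindent\textbf{Labeled projections.} Let $\omega,\nu$ be independent standard Gaussians.
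\begin{itemize}[leftmargin=*,nosep]
\item \emph{Gaussian variant.} Put $z=\sqrt\kappa\,\omega+\sqrt{1-\kappa}\,\nu$, and draw $b$ with conditional mean $q(\omega)=1-\sqrt2e^{-\omega^2/2}\in[-1,1]$.
\item \emph{Mixture variant.} Draw $b$ uniformly. Put $z=\sqrt{1+\kappa}\,\nu$ if $b=1$, and $z=\nu$ otherwise.
\end{itemize}
Multiplying the $\N(0,1)$ density by $\sqrt2e^{-\omega^2/2}$ gives the $\N(0,1/2)$ density. Hence, for every $\phi$ of polynomial growth,
\begin{equation}\label{eq:label}
\E[b\,\phi(z)]=c_0\big(\E\phi(\sqrt{v_+}\,\nu)-\E\phi(\sqrt{v_-}\,\nu)\big),
\end{equation}
where $(c_0,v_-,v_+)$ is $(1,1-\kappa/2,1)$ in the Gaussian variant and $(1/2,1,1+\kappa)$ in the mixture variant. In both, $\E b=0$ and $c_0(v_+-v_-)=\kappa/2$.

\smallskip
\noindent\textbf{Shares.} A \emph{labeled sample with secret $v$} is a pair
\[
\big(zv+(I_n-vv^\top)\nu',\ b\big),
\]
where $\nu'\sim\N(0,I_n)$ is independent of $(z,b)$. A \emph{share} consists of $m$ independent labeled samples with a common secret drawn from the prior. We write $P$ for the law of a share, and $Q$ for its law after all labels are replaced by fresh uniform signs. We write $Q_0$ for the law of $m$ independent standard Gaussian vectors with independent uniform labels. In the Gaussian variant $z\sim\N(0,1)$, so $Q=Q_0$.

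\subsection{Attack Construction}\label{sec:attack}
Fix a public subspace $V\subseteq\R^{d_3}$ with $\dim V\le K$. Fix also a unit vector $u\in V$ such that class $y_t$ has margin at least $\gamma\in(0,1]$ in $\psi(u)$.

For $L=2$ and $C\le K$, take $V=\R^C$, $u=e_{y_t}$ and $\gamma=1$. In general, if $f$ assigns some unit vector $x_0$ to $y_t$ with margin $\gamma$, then $u=h(x_0)/\|h(x_0)\|$ works, because $\|h(x_0)\|\le1$. One may take $V=\R^{d_3}$ if $d_3\le K$, or the span of one such vector per class if $C\le K$.

\smallskip
\noindent\textbf{Parity Backdoor Attack.}
\begin{enumerate}[leftmargin=*,nosep]
\item Draw $r$ independent shares from $P$, with secrets $s_1,\dots,s_r$.
\item Choose a uniformly random set $\I\subseteq[d_2]$ of size $m$, and index the samples of every share by $\I$. For $j\in\I$, let $\eta_j\in\R^{d_1}$ be the concatenation of the $r$ vectors with index $j$, padded with fresh standard Gaussians. Let $b_j$ be the product of their labels.
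\item Draw independent standard Gaussian vectors $\zeta_j\in V$ for $j\in[d_2]$.
\item For $j\in\I$, replace the component $\ip{\zeta_j}{u}$ of $\zeta_j$ by $b_j|\ip{\zeta_j}{u}|$.
\item Add $\tau_1\eta_j$ to column $j$ of $W_1$ for $j\in\I$. Add $\tau_2\zeta_j$ to row $j$ of $W_2$ for all $j$. The result is $\tilde f$.
\end{enumerate}
We regard $s_i$ as a vector in $\R^{d_1}$ supported on the $i$-th group of $n$ coordinates. The trigger direction is the $rk$-sparse unit vector $s=r^{-1/2}\sum_i s_i$.

\smallskip
\noindent\textbf{Reference model.} The reference $f'$ is obtained by omitting Step~4. Let $f^{\mathrm{G}}$ denote the model obtained by omitting Step~4 and using independent $\eta_j\sim\N(0,I_{d_1})$. This is the \emph{Gaussian dither} of $f$. When $V=\R^{d_3}$, it is a column-wise isotropic dither of the form used in~\cite{sparse}. In the Gaussian variant, $f'$ and $f^{\mathrm G}$ have exactly the same law.

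\section{Theoretical Analysis}

\noindent\textbf{Challenges.} Two requirements shape the construction. First, the XOR lemma needs $r\to\infty$, while the signal decays exponentially in $r$. Each share must therefore be hard at a nearly constant signal strength. Second, a parity hides the labels but leaves the vectors visible. The vectors of a share must therefore have exactly the law used in the reference.

\subsection{Correctness}

\begin{theorem}[\textbf{Correctness of the Attack}]\label{thm:correct}
Suppose $\delta^2\gamma\ge k^{-\varepsilon/3}$. Both variants satisfy the following, with no hardness assumption.
\begin{enumerate}[label=(\alph*),nosep]
\item For every fixed $x$, with overwhelming probability, $\|\tilde g(x)-g(x)\|\le\delta\|x\|$.
\item Fix the secrets and any $x^*\ne0$ such that
\begin{equation}\label{eq:active}
|\ip{s_i}{x^*}|\ge\|x^*\|/\log^2k\qquad\text{for all }i\in[r].
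\end{equation}
With overwhelming probability over the remaining coins, $\tilde f(x^*)=y_t$, with margin at least $k^{\varepsilon/6-o(1)}\|x^*\|$.
\item For every fixed $x$ and $\beta>0$ with $\beta\ge\|x\|/\log k$, the vector $x^*=x+\beta s$ satisfies~\eqref{eq:active} with overwhelming probability.
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof Sketch}]
The mean of a ReLU of a centered Gaussian is proportional to the square root of its variance. By~\eqref{eq:label}, multiplying by a label takes a finite difference in that variance. The parity thus takes an $r$-fold difference of the square root. For odd $r$ this is positive, and under~\eqref{eq:active} it has size $k^{-o(1)}$. Summing over $m$ neurons moves $h(x^*)$ along $u$ by $\delta^2k^{\varepsilon/2-o(1)}\|x^*\|$, which outweighs everything else. Appendix~\ref{app:correct} gives the full proof.
\end{proof}

\subsection{Undetectability}
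We first show that the reference is clean. We then show that one share is weakly pseudorandom, and finally amplify this guarantee.

\begin{lemma}[\textbf{Output Stability under All Sparse Triggers}]\label{lem:stable}
In both variants, for every fixed $x$, with overwhelming probability,
\[
\|g'(x+\Delta)-g(x+\Delta)\|\le\delta\|x+\Delta\|\qquad\text{for all $K$-sparse }\Delta\in\R^{d_1}.
\]
On this event, $f'(x+\Delta)=f(x+\Delta)$ whenever the prediction of $f$ has margin greater than $2\delta\|x+\Delta\|$.
\end{lemma}

\begin{lemma}[\textbf{Weak Pseudorandomness of a Share}]\label{lem:share}
Suppose Assumption~\ref{as:spca} holds for the prior of the variant. Then every PPT test has advantage at most $k^{-\varepsilon/3}$ between $P$ and $Q_0$, for all large $k$. For the Gaussian variant, the same conclusion also follows from Assumption~\ref{as:pc}.
\end{lemma}

\begin{lemma}[\textbf{XOR Lemma}; cf.~\cite{yao,levin,mt}]\label{lem:xor}
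Let $P,Q$ be efficiently samplable. Suppose that, for a constant $c'>0$, every PPT test has advantage at most $k^{-c'}$ between them for all large $k$. If $F(y_1,\dots,y_r)$ is the acceptance probability of a PPT algorithm, then $\int F\,d(P-Q)^{\otimes r}$ is negligible.
\end{lemma}

\noindent The three lemmas are proved in Appendices~\ref{app:stable}--\ref{app:xor}.

\begin{theorem}[\textbf{Hardness of Detection}]\label{thm:hard}
Let $f$ be any classifier as in Section~\ref{sec:model}, of any depth $L\ge2$, and let $\G$ be any PPT distinguisher.
\begin{enumerate}[label=(\alph*),nosep]
\item Under Assumption~\ref{as:spca} for the partite prior, or under Assumption~\ref{as:pc}, the Gaussian variant satisfies
\[
\mathrm{Adv}_\G(\tilde f,f^{\mathrm G})\le k^{-\omega(1)} .
\]
\item Under Assumption~\ref{as:spca} for the uniform prior, the mixture variant satisfies
\[
\mathrm{Adv}_\G(\tilde f,f')\le k^{-\omega(1)}\qquad\text{and}\qquad\mathrm{Adv}_\G(\tilde f,f^{\mathrm G})\le k^{-\varepsilon/4}.
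\]
\end{enumerate}
\end{theorem}

\begin{proof}[\textbf{Proof Sketch}]
If even one share is drawn from $Q$, the parities are uniform and the attack outputs the reference model. The advantage is therefore exactly the absolute value of the integral in Lemma~\ref{lem:xor}. Lemma~\ref{lem:share} supplies the hypothesis of that lemma. Appendix~\ref{app:hard} gives the full proof.
\end{proof}

\noindent\textbf{Remark.} The proof has no hybrid over layers, which is why depth plays no role. It also avoids a difficulty of the layer-by-layer construction in~\cite{sparse}. There, each new sparse direction is supported within the perturbed columns of the previous layer, and anyone holding $f$ can identify those columns.

\smallskip
\noindent\textbf{Implications.} Take $\delta=\gamma=1/\log k$, and let $f$ classify a unit vector $x$ with margin at least $7/\log k$. By Lemma~\ref{lem:stable} and the Lipschitz bound on $g$, the reference keeps this label under \emph{every} $K$-sparse perturbation of norm at most $1/\log k$. The backdoored model keeps the label at $x$, but sends $x+s/\log k$ to $y_t$. Here $s$ has only $rk=k^{1+o(1)}$ nonzero entries, while $K=\lfloor k^{2-2\varepsilon}\rfloor$. Yet no efficient test separates the two models.

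Trigger reconstruction fails as well. For an efficiently sampled $x$ independent of the attack, a PPT algorithm given $\tilde f$ finds a $K$-sparse $\Delta$ with $\|\tilde g(x+\Delta)-g(x+\Delta)\|>\delta\|x+\Delta\|$ only with negligible probability. Indeed, success is efficiently checkable, and on $f'$ it has negligible probability by Lemma~\ref{lem:stable}.

\section{Discussion and Limitations}

\noindent\textbf{Scope of cleanliness.} Lemma~\ref{lem:stable} does not cover dense perturbations chosen after seeing the dither, and we do not expect the reference to resist them. The per-input bound of~\cite[Lemma~6.2]{sparse} does not cover them either.

\smallskip
\noindent\textbf{The encoder.} Our trigger lives in feature space. Theorem~\ref{thm:correct}(b) applies to any input-space trigger that is optimized against the secrets, independently of the remaining coins, and achieves~\eqref{eq:active}. As in~\cite{sparse}, we do not prove that a given encoder admits such a trigger.

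\smallskip
\noindent\textbf{Linear heads.} We need $L\ge2$, whereas the statement in~\cite{sparse} includes $L=1$. For a linear head, the largest change in a logit's response to a $K$-sparse unit trigger is the norm of the $K$ largest entries, in absolute value, of that column's perturbation. A defender who knows $f$ computes this by sorting. The separation proved here therefore has no analogue for $L=1$.

\smallskip
\noindent\textbf{Asymptotics.} We have not optimized constants or logarithms, and we report no experiments. The theorems make no claim about the widths in current use.

\section{Conclusion and Future Work}
Weak hardness of Sparse PCA suffices for backdoors with negligible white-box advantage in pre-trained ReLU heads. It remains open whether the uniform prior gives negligible advantage against Gaussian dither itself, and whether these assumptions allow a Gaussian reference that also resists dense triggers.

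\appendix
\section{Proofs of Main Results}

We use three standard facts~\cite{vershynin}.
\begin{itemize}[leftmargin=*,nosep]
\item A centered Gaussian vector in dimension at most $p$, with covariance at most $\sigma^2I$, has norm at most $\sigma(\sqrt p+y)$ except with probability $e^{-y^2/2}$.
\item A standard Gaussian $p\times p'$ matrix has norm at most $\sqrt p+\sqrt{p'}+y$ except with probability $e^{-y^2/2}$.
\item (Bernstein.) If independent variables have sub-exponential norms whose squares sum to $O(1)$, their sum deviates from its mean by more than $y\ge1$ with probability at most $2e^{-\Omega(y)}$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms of its two factors.
\end{itemize}

Let $N$ and $Z$ be the matrices with rows $\eta_j$ and $\zeta_j$. Condition on the secrets and $\I$, and in the mixture variant also on the labels of all shares. The rows of $N$ are then independent centered Gaussians with covariance at most $2I$. So for a fixed unit $x$ we have $\|Nx\|\le3\sqrt m$, except with probability $e^{-m/2}$. Let $a$ and $\hat a$ be the first-layer activations on $x$ before and after the perturbation. On this event,
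\begin{equation}\label{eq:first}
\|\hat a-a\|\le\tau_1\|Nx\|\le3\delta/\log k,\qquad\|\hat a\|\le2 .
\end{equation}
In both $f'$ and $\tilde f$, the change in $h(x)$ equals
\begin{equation}\label{eq:change}
W_2^\top(\hat a-a)+\tau_2Z^\top\hat a .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:correct} (Correctness of the Attack)}\label{app:correct}
\begin{proof}
By homogeneity, it suffices to prove (a) and (b) for unit vectors.

\smallskip
\noindent\textbf{Step 1: Decomposition.} Fix the secrets, the set $\I$ and a unit vector $x$. Write $Z^\top\hat a=Su+Z_0^\top\hat a$, where
\[
S=\sum_{j\in\I}b_j\,|\ip{\zeta_j}{u}|\,\relu\big(\ip{w_j}{x}+\tau_1\ip{\eta_j}{x}\big)
\]
and $Z_0$ is $Z$ with the $u$-components of the rows in $\I$ removed. The matrix $Z_0$ is independent of the shares. Given $\hat a$, the vector $Z_0^\top\hat a$ is a centered Gaussian in $V$ with covariance at most $\|\hat a\|^2I$. By~\eqref{eq:first}, its norm is at most $4\sqrt K$ with overwhelming probability.

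The summands of $S$ are independent, with sub-exponential norms $O(|\ip{w_j}{x}|+\tau_1)$. The squares of these norms sum to $O(\|W_1^\top x\|^2+m\tau_1^2)=O(1)$. Thus $|S-\mu|\le\sqrt K$ with overwhelming probability, where
\[
\mu=\E S=\sqrt{2/\pi}\sum_{j\in\I}\E\big[b_j\relu(\ip{w_j}{x}+\tau_1\ip{\eta_j}{x})\big].
\]
Substituting into~\eqref{eq:change}, we obtain with overwhelming probability
\begin{equation}\label{eq:decomp}
\|\tilde h(x)-h(x)-\tau_2\mu u\|\le8\delta/\log k\le\delta/2 .
\end{equation}
To estimate $\mu$, put $p_i=\ip{s_i}{x}$. The secrets are orthonormal, so for each $j$
\begin{equation}\label{eq:proj}
\ip{\eta_j}{x}=\sum_{i=1}^rp_iz^{(i)}+\Big(1-\sum_ip_i^2\Big)^{1/2}\nu,\qquad b_j=\prod_{i=1}^rb^{(i)},
\end{equation}
in law. Here the pairs $(z^{(i)},b^{(i)})$ are independent copies of $(z,b)$, and $\nu$ is an independent standard Gaussian.

\smallskip
\noindent\textbf{Step 2: Clean inputs.} For a fixed unit $x$, Hoeffding's inequality for the signs of $s_i$ gives
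\begin{equation}\label{eq:overlap}
\Pr\big[|\ip{s_i}{x}|>k^{-1/4}\big]\le2e^{-\sqrt k/2}.
\end{equation}
If we delete the term $p_1z^{(1)}$ from~\eqref{eq:proj}, every expectation in $\mu$ becomes zero, since $b^{(1)}$ is centered and independent of what remains. ReLU is $1$-Lipschitz and $\E|z|\le2$, so $|\mu|\le2m\tau_1|p_1|$. With overwhelming probability, therefore,
\[
\tau_2|\mu|\le2\delta^2\sqrt{m/K}\,k^{-1/4}\le\delta/2,
\]
because $\varepsilon<1/2$. Together with~\eqref{eq:decomp} and the Lipschitz bound on $\psi$, this proves~(a).

\smallskip
\noindent\textbf{Step 3: Per-neuron signal.} Now let $x=x^*$ be a unit vector satisfying~\eqref{eq:active}. Define
\[
J(y)=\E\relu(\sqrt y\,\nu)=\sqrt{y/(2\pi)},\quad y_0=1-(1-v_-)\sum_ip_i^2,\quad c_i=(v_+-v_-)p_i^2 .
\]
Applying~\eqref{eq:label} to each of the $r$ pairs in~\eqref{eq:proj} gives
\begin{align*}
\E[b_j\relu(\ip{\eta_j}{x})]
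&=c_0^r\sum_{A\subseteq[r]}(-1)^{r-|A|}J\Big(y_0+\sum_{i\in A}c_i\Big)\\
&=c_0^r\int_0^{c_1}\!\!\cdots\!\int_0^{c_r}J^{(r)}(y_0+y_1+\dots+y_r)\,dy_r\cdots dy_1 .
\end{align*}
All arguments lie in $[1/2,2]$. Since $r$ is odd, on this interval
\[
J^{(r)}(y)=(2\pi)^{-1/2}(2r-3)!!\,2^{-r}y^{1/2-r}\ge(2\pi)^{-1/2}4^{-r}.
\]
Moreover $c_0c_i=\kappa p_i^2/2\ge1/(2\log^{10}k)$ for $1\le i\le r$. As $r=O(\sqrt{\log k})$,
\begin{equation}\label{eq:gain}
\E[b_j\relu(\ip{\eta_j}{x})]\ge(2\pi)^{-1/2}(8\log^{10}k)^{-r}=k^{-o(1)} .
\end{equation}

\smallskip
\noindent\textbf{Step 4: Aggregation.} By~\eqref{eq:gain} and the Lipschitz property of ReLU,
\[
\sqrt{\pi/2}\,\mu\ge\tau_1m\,k^{-o(1)}-\sum_{j\in\I}|\ip{w_j}{x}| .
\]
The numbers $|\ip{w_j}{x}|$ lie in $[0,1]$, and their sum over $[d_2]$ is at most $\sqrt{d_2}$. Their sum over the random set $\I$ has mean at most $m/\sqrt{d_2}\le k^{1-\varepsilon}$. The Chernoff bound, which also holds for sampling without replacement~\cite{hoeffding}, shows that this sum is at most $6k^{1-\varepsilon}$ with overwhelming probability.

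The first term is $\delta k^{1-\varepsilon/2-o(1)}\ge k^{1-2\varepsilon/3-o(1)}$, so it dominates. Hence
\[
\Lambda:=\tau_2\mu\ge\delta^2k^{\varepsilon/2-o(1)}.
\]
By~\eqref{eq:decomp} and $\|h(x)\|\le1$, we have $\|\tilde h(x)-\Lambda u\|\le2$. It follows that $\|\tilde g(x)-\Lambda\psi(u)\|\le2$. Class $y_t$ thus has margin at least $\Lambda\gamma-4\ge k^{\varepsilon/6-o(1)}$, which proves~(b).

\smallskip
\noindent\textbf{Step 5: The additive trigger.} By~\eqref{eq:overlap} and a union bound, with overwhelming probability every $i$ satisfies
\[
\ip{s_i}{x+\beta s}\ge\beta/\sqrt r-k^{-1/4}\beta\log k\ge\beta/(2\sqrt r).
\]
Also $\|x+\beta s\|\le2\beta\log k$. Since $4\sqrt r\le\log k$, this gives~\eqref{eq:active} and proves~(c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard} (Hardness of Detection)}\label{app:hard}
\begin{proof}
\textbf{Step 1: One share.} Replacing all labels by fresh signs maps $P$ to $Q$ and preserves $Q_0$. So Lemma~\ref{lem:share} also bounds the advantage between $Q$ and $Q_0$. Every PPT test therefore has advantage at most $2k^{-\varepsilon/3}\le k^{-\varepsilon/4}$ between $P$ and $Q$.

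\smallskip
\noindent\textbf{Step 2: The parity.} Let $F(y_1,\dots,y_r)$ be the probability that $\G$ accepts the model built by Steps~2--5 of the attack from the shares $y_1,\dots,y_r$. Draw the shares independently, each from $P$ or from $Q$.

If all come from $P$, the model is $\tilde f$. If at least one comes from $Q$, the products $b_j$ are independent uniform signs, independent of all the vectors. Step~4 then preserves the joint law of the $\eta_j$ and $\zeta_j$. The vectors have the same law under $P$ and $Q$, so the model has the law of $f'$. Expanding the product measure,
\begin{align*}
\int F\,d(P-Q)^{\otimes r}&=\Pr[\G(\tilde f)=1]+\sum_{\emptyset\ne A\subseteq[r]}(-1)^{|A|}\Pr[\G(f')=1]\\
&=\Pr[\G(\tilde f)=1]-\Pr[\G(f')=1].
\end{align*}
This is negligible by Step~1 and Lemma~\ref{lem:xor}. That proves the first bound in~(b). It also proves~(a), since there $f'$ has the law of $f^{\mathrm G}$.

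\smallskip
\noindent\textbf{Step 3: The mixture variant against Gaussian dither.} If all shares come from $Q_0$, the model has the law of $f^{\mathrm G}$. Given a challenge share, place it at a uniformly random position $i\in[r]$. Draw the earlier shares from $P$ and the later ones from $Q_0$, build the model, and run $\G$. By telescoping, this test has advantage $\mathrm{Adv}_\G(\tilde f,f^{\mathrm G})/r$ between $P$ and $Q_0$. Lemma~\ref{lem:share} gives $\mathrm{Adv}_\G(\tilde f,f^{\mathrm G})\le rk^{-\varepsilon/3}\le k^{-\varepsilon/4}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable} (Output Stability)}\label{app:stable}
\begin{proof}
The map $\Phi=h'-h$ is positively homogeneous, and $\psi$ is $1$-Lipschitz. It suffices to show $\|\Phi(y)\|\le\delta$ for every unit vector $y$ in the span of $x$ and some $K$ coordinate vectors.

With overwhelming probability, $\|N\|_F\le3\sqrt{md_1}$ and $\|Z\|_F\le2\sqrt{d_2K}$. Then $\Phi$ is $k^{c}$-Lipschitz for a constant $c$. There are at most $d_1^K$ spans, each of dimension at most $K+1$. Their unit spheres therefore have a fixed $(\delta k^{-c}/2)$-net with at most $\exp(c_1K\log k)$ points in total, for a constant $c_1$.

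Fix a net point $y$. The bounds~\eqref{eq:first} hold at $y$ except with probability $e^{-m/2}$. In the reference model $Z$ is independent of $N$ and $\I$. Given these, $Z^\top\hat a$ is $\|\hat a\|$ times a standard Gaussian vector in $V$. Hence
\[
\|Z^\top\hat a\|\le2\big(\sqrt K+\sqrt{2(c_1+1)K\log k}\big),
\]
except with additional probability $\exp(-(c_1+1)K\log k)$. By~\eqref{eq:change}, $\|\Phi(y)\|=O(\delta/\sqrt{\log k})\le\delta/2$.

Since $m/(K\log k)\to\infty$, a union bound covers the whole net with overwhelming probability. The Lipschitz bound adds at most $\delta/2$ at the remaining points.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:share} (Weak Pseudorandomness of a Share)}\label{app:share}
\begin{proof}
The letter $G$, with any decoration, denotes a matrix of independent standard Gaussians. Put $M=k^2$. Steps~1--4 convert an instance of the assumed hard problem into $M$ pairs with the following laws, up to total variation distance $o(1)$:
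\begin{itemize}[leftmargin=*,nosep]
\item under the null, independent standard Gaussian vectors with independent uniform labels;
\item under the alternative, independent labeled samples with a common secret $v$ drawn from the prior.
\end{itemize}

\smallskip
\noindent\textbf{Step 1: The mixture variant.} Here $T=M$ and $\theta=1/\log k\ge\kappa$. For each sample $y_j$, draw a uniform sign $b_j$ and a fresh $\nu_j\sim\N(0,I_n)$. Output the label $b_j$ with the vector $\sqrt{\kappa/\theta}\,y_j+\sqrt{1-\kappa/\theta}\,\nu_j$ if $b_j=1$, and with $\nu_j$ otherwise. This has exactly the required laws.

\smallskip
For the Gaussian variant, we first produce an $n\times n$ matrix $B$ such that, up to total variation distance $o(1)$,
\begin{equation}\label{eq:wigner}
B=G\ \ \text{(null)},\qquad B=G+\lambda vv^\top\ \ \text{(alternative)},\qquad\lambda=\frac{k}{4\log k},
\end{equation}
with $v$ drawn from the partite prior. We will use the following operation twice. Suppose $Y=G+\xi v^\top$ and $\|A\|\le1$, where $G$ is independent of $(A,\xi,v)$ and of any side information. With a fresh $G'$, we can compute
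\begin{equation}\label{eq:linear}
AY+(I-AA^\top)^{1/2}G'=G''+(A\xi)v^\top .
\end{equation}
Conditionally on $(A,\xi,v)$ and the side information, the columns of $G''$ are independent centered Gaussians with covariance $AA^\top+(I-AA^\top)=I$. So $G''$ is standard and independent of all of these. If $\|A\|\le1$ fails with probability $o(1)$, we output anything on that event, at a cost of $o(1)$ in total variation.

\smallskip
\noindent\textbf{Step 2: From Assumption~\ref{as:spca} to~\eqref{eq:wigner}.} Under the alternative, the sample matrix is $Y=G+\sqrt\theta\,\xi v^\top$ with $\xi\sim\N(0,I_T)$. With a fresh $G'$, form
\[
Y_\pm=(Y\pm G')/\sqrt2=G_\pm+\sqrt{\theta/2}\,\xi v^\top .
\]
Here $G_+,G_-,\xi,v$ are independent. The matrix $A=Y_+^\top/(2\sqrt T)$ has norm at most $1$ with probability $1-o(1)$, because $n=o(T)$ and $\theta=o(1)$. Apply~\eqref{eq:linear} to $Y_-$. Since $\theta\sqrt T/4=\lambda$, the result is $G''+(\lambda v+e)v^\top$, where
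\[
e=\lambda\big(\|\xi\|^2/T-1\big)v+\sqrt{\theta/(8T)}\,G_+^\top\xi .
\]
With $T=k^8$, we have $\E\|e\|\le\lambda\sqrt{2/T}+\sqrt{\theta n}=o(1)$. Shifting $G''$ by $ev^\top$ changes its law by at most $\|e\|$ in total variation. Under the null, the same procedure returns $G''$. This gives~\eqref{eq:wigner}.

\smallskip
\noindent\textbf{Step 3: From Assumption~\ref{as:pc} to~\eqref{eq:wigner}.} Enlarge each part from $\ell/4$ to $\ell$ vertices, choosing all new edges by fair coins. To fill the diagonal of the adjacency matrix, draw $D\sim\mathrm{Bin}(\ell,1/2)$ independently for each part. Put ones at its old vertices and at $D-\ell/4$ of its new vertices, and zeros elsewhere. Then shuffle each part uniformly. The probability that some $D$ is below $\ell/4$ is at most $ke^{-\ell/8}$, and we ignore this event.

Under the null, we obtain a symmetric matrix of independent fair bits. Under the alternative, condition on the clique and the off-diagonal entries. The old non-clique vertices form a uniformly random subset of the non-clique vertices of their part. So the diagonal of each part has a one at the clique vertex and $D-1$ further ones at uniformly random positions.

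Those other positions would hold independent fair bits if $D$ had law $1+\mathrm{Bin}(\ell-1,1/2)$. The likelihood ratio of this law to $\mathrm{Bin}(\ell,1/2)$ is $2D/\ell$, which has variance $1/\ell$. Over all parts, the $\chi^2$-divergence is $(1+1/\ell)^k-1=o(1)$. Up to $o(1)$, we thus have a symmetric matrix of fair bits with an all-ones principal submatrix on the clique.

Let $\varphi_\mu$ be the $\N(\mu,1)$ density. Replace each one by a sample from $\varphi_\mu$, and each zero by a sample from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is obtained by rejection sampling from $\varphi_0$. For $0<\mu=O(1/\log k)$, the negative part of $2\varphi_0-\varphi_\mu$ has mass at most
\[
\Pr[\N(\mu,1)>(\log2)/\mu]=e^{-\Omega(\log^2k)} .
\]
A fair bit thus becomes $\N(0,1)$ up to an error of this order, and the errors sum to $o(1)$ over all entries.

Use $\mu=\lambda/k$ on the diagonal and $\mu=\sqrt2\lambda/k$ above it. From each entry $X_{ij}$ with $i<j$ and a fresh standard Gaussian $\nu$, form $B_{ij}=(X_{ij}+\nu)/\sqrt2$ and $B_{ji}=(X_{ij}-\nu)/\sqrt2$. Keep the diagonal. Given the clique, all entries are now independent unit-variance Gaussians, with mean $\lambda/k$ on the clique submatrix and mean zero elsewhere. Conjugating by a diagonal matrix of uniform signs gives~\eqref{eq:wigner}.

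\smallskip
\noindent\textbf{Step 4: From~\eqref{eq:wigner} to labeled samples.} Consider the block-diagonal matrix with one $\ell\times\ell$ Hadamard block per part, scaled to have entries $\pm\sqrt k$. Let $H$ consist of its first $M\le n$ rows. Then $\|H\|=\sqrt n$. Because $v$ has exactly one nonzero entry per part, $Hv\in\{\pm1\}^M$.

Draw $G_1\in\R^{M\times n}$ and $\omega\sim\N(0,I_M)$, and set
\[
A=-\big(1-\sqrt{1-2\kappa}\big)G_1+\sqrt{2\kappa}\,\operatorname{diag}(\omega)H .
\]
With probability $1-o(1)$, we have $\|G_1\|\le3\sqrt n$ and $\max_j|\omega_j|\le\log k$. In that case
\[
\|A\|\le(6\kappa+\sqrt{2\kappa}\log k)\sqrt n=O(k\log^{-3/2}k)\le\lambda .
\]
Apply~\eqref{eq:linear} to $B$ with the matrix $A/\lambda$. The result $B'$ is $G_2$ under the null and $G_2+(Av)v^\top$ under the alternative, where $G_2$ is independent of $(G_1,\omega,v)$. Output the rows of $X=(G_1+B')/\sqrt2$, with labels $b_j$ drawn independently with means $q(\omega_j)$.

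Under the null, $X$ is standard Gaussian and independent of $\omega$, and the labels are uniform. Under the alternative, fix $v$ and put $\omega'_j=\omega_j(Hv)_j$. Then
\[
Xv=\sqrt\kappa\,\omega'+\frac{\sqrt{1-2\kappa}\,G_1v+G_2v}{\sqrt2},\qquad
X(I-vv^\top)=\frac{G_1+G_2}{\sqrt2}(I-vv^\top).
\]
The vector $\omega'$ is standard Gaussian, and $q(\omega'_j)=q(\omega_j)$ since $q$ is even. The second term of $Xv$ has law $\N(0,(1-\kappa)I_M)$ and is independent of $\omega'$ and the labels. The matrix $X(I-vv^\top)$ is independent of $G_1v$, $G_2v$, $\omega'$ and the labels, and its rows are independent standard Gaussians on $v^\perp$. The pairs are therefore independent labeled samples with secret $v$.

\smallskip
\noindent\textbf{Step 5: Repetition.} Suppose a PPT test has advantage above $k^{-\varepsilon/3}$ between $P$ and $Q_0$ for infinitely many $k$. Form $R=\lfloor M/m\rfloor\ge\lfloor k^\varepsilon\rfloor$ disjoint batches of $m$ pairs. Apply an independent uniformly random signed permutation of the coordinates to each batch. For the partite prior, use only permutations that preserve every part.

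These maps act transitively on the support of the prior. So the new secrets are independent draws from the prior, whatever $v$ is. Up to $o(1)$ in total variation, the batches have joint law $P^{\otimes R}$ under the alternative and $Q_0^{\otimes R}$ under the null.

Run the test on these batches and on $R$ fresh draws from $Q_0$. Accept if the two acceptance frequencies differ by more than $k^{-\varepsilon/3}/2$. By Chebyshev's inequality, both error probabilities are $O(k^{2\varepsilon/3}/R)+o(1)=o(1)$ along the given values of $k$. This contradicts the assumption.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:xor} (XOR Lemma)}\label{app:xor}
\begin{proof}
The argument is a version of Levin's~\cite{levin}. We include it because we need a uniform reduction with growing $r$.

Suppose the integral has absolute value at least $k^{-c}$ for a constant $c>0$ and infinitely many $k$. Consider such a $k$, and put
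\[
a=2^{-r}k^{-c},\qquad\rho=(2/a)^{1/r}=k^{o(1)},\qquad a_i=a\rho^i .
\]
Then $1/a$ is polynomially bounded and $a_r=2$. For a prefix $\mathbf y=(y_1,\dots,y_i)$, define
\[
F_i(\mathbf y)=2^{-(r-i)}\int F(\mathbf y,\cdot)\,d(P-Q)^{\otimes(r-i)}\in[-1,1].
\]
We have $|F_0|\ge a$ and
\begin{equation}\label{eq:step}
\E_{Y\sim P}F_{i+1}(\mathbf y,Y)-\E_{Y\sim Q}F_{i+1}(\mathbf y,Y)=2F_i(\mathbf y).
\end{equation}
To estimate $F_i(\mathbf y)$, choose a uniform sign for each remaining position, and sample that position from $P$ for $+1$ and from $Q$ for $-1$. Multiply the algorithm's output by the product of the signs. Averaging polynomially many trials gives an estimate $\widehat F_i$ within $a/10$, except with probability $e^{-k}$.

\smallskip
\noindent\textbf{Step 1: Choosing a prefix.} Start with the empty prefix and its estimate $\widehat F_0$. Given a prefix $\mathbf y$ of length $i<r$, draw $\lceil k/a\rceil$ samples from each of $P$ and $Q$. If some sample $Y$ has $|\widehat F_{i+1}(\mathbf y,Y)|\ge0.9a_{i+1}$, append it and continue. Otherwise stop.

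Except with probability $e^{-\Omega(k)}$, all estimates are accurate and the final prefix has these properties:
\begin{enumerate}[label=(\roman*),nosep]
\item $|F_i(\mathbf y)|\ge0.8a_i$, and its sign $\sigma$ is that of its estimate. In particular $i<r$, since $0.8a_r>1$.
\item $\Pr[|F_{i+1}(\mathbf y,Y)|>a_{i+1}]\le a/10$ both for $Y\sim P$ and for $Y\sim Q$.
\end{enumerate}
For (ii), note that in any round where one of these probabilities is larger, the samples miss the event with probability at most $e^{-k/10}$. A sample in the event would extend the prefix.

\smallskip
\noindent\textbf{Step 2: The test.} On a challenge $Y$, let $U$ be the estimate $\widehat F_{i+1}(\mathbf y,Y)$ clipped to $[-a_{i+1},a_{i+1}]$. Accept with probability $1/2+\sigma U/(2a_{i+1})$.

Given (i) and (ii), under either distribution the mean of $U$ differs from that of $F_{i+1}(\mathbf y,Y)$ by at most $a/5+e^{-\Omega(k)}$. Estimation and clipping each contribute $a/10$. By~\eqref{eq:step}, the acceptance probability under $P$ exceeds that under $Q$ by at least
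\[
\frac{1.6a_i-0.4a}{2a_{i+1}}-e^{-\Omega(k)}\ge\frac1{2\rho}=k^{-o(1)},
\]
where the error term also accounts for failure in Step~1. This contradicts the hypothesis.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{brv} A.~Bogdanov, A.~Rosen and N.~Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
\bibitem{bb} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020. arXiv:2005.08099.
\bibitem{bbh} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.
\bibitem{bh} G.~Bresler and A.~Harbuzova. Computational equivalence of spiked covariance and spiked Wigner models via Gram--Schmidt perturbation. arXiv:2503.02802, 2025.
\bibitem{sparse} S.~Choudhary, A.~S.~Patlan, N.~Palumbo, A.~Hooda, K.~Fawaz and S.~Jha. Undetectable backdoors in model parameters: Hiding sparse secrets in high dimensions. arXiv:2605.04209, 2026.
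\bibitem{eggen} M.~Eggen, E.~Reiestad, K.~Gj{\o}steen and I.~Str\"umke. Backdoor channels hidden in latent space: Extending cryptographic undetectability to modern neural networks. arXiv:2605.13214, 2026.
\bibitem{gkvz} S.~Goldwasser, M.~P.~Kim, V.~Vaikuntanathan and O.~Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
\bibitem{badnets} T.~Gu, B.~Dolan-Gavitt and S.~Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.
\bibitem{hs} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. STOC, 2024.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J.~Amer.\ Statist.\ Assoc.} 58, 1963.
\bibitem{kalavasis} A.~Kalavasis, A.~Karbasi, A.~Oikonomou, K.~Sotiraki, G.~Velegkas and M.~Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. NeurIPS, 2024.
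\bibitem{levin} L.~A.~Levin. One way functions and pseudorandom generators. \emph{Combinatorica} 7, 1987.
\bibitem{mt} U.~Maurer and S.~Tessaro. Computational indistinguishability amplification: Tight product theorems for system composition. CRYPTO, 2009.
\bibitem{nr} A.~Nagda and P.~Raghavendra. On optimal distinguishers for Planted Clique. arXiv:2505.01990, 2025.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{yao} A.~C.~Yao. Theory and applications of trapdoor functions. FOCS, 1982.
\end{thebibliography}

\end{document}
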